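# The Price of Experience-Driven Scheduling in Asynchronous Stochastic Approximation and Q-Learning with Polynomial Stepsizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Asynchronous Q-learning converges even when past experience decides which component is updated next and which outdated values it reads. We determine how much accuracy this freedom can cost. We consider monotone, directionally differentiable maximum-norm contractions, Lipschitz samples that are bounded at the solution, stepsizes $k^{-\gamma}$ with $1/2<\gamma<1$, and schedules with prescribed positive update frequencies and sublinear delays. The worst constant in the law of the iterated logarithm solves a Bellman equation whose costs are the standard deviations of the noise. A single schedule, which knows nothing about the problem, attains it. For smooth mappings we show that schedules which ignore the samples obey a bound that can be much smaller, and we find the sharp exponents of imbalance and of delay at which averaging the iterates stops working.

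## 1 Introduction

The convergence theory of Tsitsiklis [T] gives the user of Q-learning two liberties. The next state-action pair may be selected in the light of everything observed so far, and the update may use outdated information. Neither affects the limit. We ask whether they affect the accuracy. To keep the comparison fair, we fix the long-run fraction $p_i$ of the updates that each component receives, so that no component can be starved.

One might expect that nothing can then be lost. If the number of samples is asymptotically deterministic, a sample mean obeys the same central limit theorem however that number was chosen [A]. A similar principle holds for adaptive regression [LW]. But a stochastic approximation iterate with stepsizes $k^{-\gamma}$ remembers only about $k^\gamma$ of its samples. A scheduler can wait for a large fluctuation, stop updating that component, and let the other components learn from the frozen value. This need not change any long-run frequency.

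We compute the effect exactly. Take discounted Q-learning with bounded costs, a unique optimal policy, $1/2<\gamma<1$, and delays that are $o(t)$. Measure the error in units of $\sqrt{(1-\gamma)t^{-\gamma}\log t}$, and let $s_i=\sigma_ip_i^{-\gamma/2}$, where $\sigma_i$ is the standard deviation of the noise.

- Under a schedule that ignores the samples, the squared error is asymptotically at most the expected discounted sum of the $s_i^2$ along an optimal trajectory.
- Under the worst experience-driven schedule, the upper limit of the error itself equals the expected discounted sum of the $s_i$.

Thus variances add in one case and standard deviations in the other. If the $s_i$ are equal and positive and there is no termination, the two constants differ by a factor of at least $(1-\beta)^{-1/2}$, where $\beta$ is the discount factor.

For averaged iterates the rate itself is lost. Suppose that the update counts are within $o(t^\delta)$ of $p_it$ and that the delays are $o(t^\rho)$. For the same class of problems, the usual central limit theorem holds under all such schedules if
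$$\delta<\frac{3\gamma-1}{2}\qquad\text{and}\qquad\rho<2\gamma-1,$$
and it can fail if either inequality is strictly reversed. We find the worst exponent of the error for every $\delta$ and $\rho$, and the worst constant when $\delta=\rho>\gamma$.

The closest earlier work is of three kinds. First, a law of the iterated logarithm for synchronous algorithms is proved in [P]. Averaging is due to [R, PJ] and is analyzed for Q-learning in [LY, L]. Second, rates for asynchronous Q-learning are given in [Sz, EM] and, more recently, in [LXZ, Pe]. These assume a sampling mechanism or a bound on the covering time. To our knowledge, they do not identify the worst case over experience-driven schedules. Third, adaptive sampling is known to bias sample means [SRR], but that effect is asymptotically negligible under the schedules considered here. Two of our tools are borrowed: the upper bound is a quantitative form of the shrinking-box argument of [T], and Section 6 uses a version of the action-replay process of [WD].

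Section 2 gives the model and the results, and Section 3 collects estimates. Sections 4 to 7 prove the four theorems. Section 8 specializes them to Q-learning, and Section 9 lists what is left open.

## 2 Model and Assumptions

Each component $i\in\{1,\dots,n\}$ has its own i.i.d. stream of samples $\xi_{i,1},\xi_{i,2},\dots$, and the streams are independent. We are given measurable functions $f_i(x,\xi)$, and we set $F_i(x)=E[f_i(x,\xi_{i,1})]$. Throughout, $\gamma\in(1/2,1)$, $a_k=k^{-\gamma}$, and $x(0)\in\mathbb R^n$ is deterministic.

At time $t=0,1,\dots$, a *schedule* selects a component $I(t)$ and times $\tau_j(t)\in\{0,\dots,t\}$. The update reads the vector
$$\tilde x(t)=\big(x_1(\tau_1(t)),\dots,x_n(\tau_n(t))\big).$$
Let $N_i(t)$ be the number of updates of component $i$ before time $t$. With $i=I(t)$ and $k=N_i(t)+1$,
$$x_i(t+1)=x_i(t)+a_k\big(f_i(\tilde x(t),\xi_{i,k})-x_i(t)\big),\tag{1}$$
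and the other components stay unchanged. We write $\bar x_i(t)$ for the average of the $N_i(t)$ values produced by the updates of component $i$ before time $t$.

Let $\mathcal F(t)$ be generated by an independent random seed and the samples used before time $t$. As in [T], $I(t)$ and $\tau_j(t)$ must be $\mathcal F(t)$-measurable. Given $\mathcal F(t)$, the next sample therefore has its original distribution. A schedule is *blind* if it is a function of the seed alone.

Fix positive numbers $p_i$ that sum to one. For $\delta,\rho\in(0,1]$, let $\mathcal S(\delta,\rho)$ be the class of schedules for which, with probability 1,
$$N_i(t)-p_it=o(t^\delta),\qquad t-\tau_i(t)=o(t^\rho),\qquad\forall i.$$
The largest class, $\mathcal S(1,1)$, requires only the right frequencies and sublinear delays.

**Assumption 1** *The mapping $F$ is monotone. It is a contraction of modulus $\beta<1$ in a weighted maximum norm, with fixed point $x^*$. There is a positively homogeneous mapping $H$ such that $F(x^*+z)=x^*+H(z)+o(\|z\|)$ as $z\to0$.*

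**Assumption 2** *The random variables $\varepsilon_{i,k}=f_i(x^*,\xi_{i,k})-x_i^*$ are bounded. There is a constant $\Lambda$ such that $|f_i(x,\xi)-f_i(y,\xi)|\le\Lambda\|x-y\|$ for all $i,x,y,\xi$.*

Two of the theorems also require smoothness.

**Assumption 3** *There is a matrix $A$ such that $F(x^*+z)=x^*+Az+O(\|z\|^2)$ as $z\to0$.*

Define
$$\sigma_i^2=\operatorname{Var}(\varepsilon_{i,1}),\qquad s_i=\sigma_ip_i^{-\gamma/2},\qquad b(t)=\sqrt{t^{-\gamma}\log t}.$$
Since $H(z)=\lim_{r\downarrow0}(F(x^*+rz)-x^*)/r$, the mapping $H$ is also a monotone contraction. Hence there are unique vectors $U$ and $L$ with
$$U=H(U)+s,\qquad L=H(L)-s.\tag{2}$$
Under Assumption 3 we have $A\ge0$ and $U=-L=Gs$, where $G=(I-A)^{-1}$. Inequalities and limits of vectors are componentwise.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*a) For every schedule in $\mathcal S(1,1)$, with probability 1, all limit points of $(x(t)-x^*)/b(t)$ lie between $\sqrt{1-\gamma}\,L$ and $\sqrt{1-\gamma}\,U$.*

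*b) Let $\gamma<\delta\le1$ and $C_\delta=2\sqrt{\delta-\gamma}/(2-\gamma)$. For every schedule in $\mathcal S(\delta,\delta)$, with probability 1, all limit points of $(\bar x(t)-x^*)/b(t)$ lie between $C_\delta H(L)$ and $C_\delta H(U)$.*

*In both parts the normalized sequence is bounded with probability 1.*

**Theorem 2** *Let $\gamma<\delta\le1$. There is a scheduling rule, using only $\delta$, the $p_i$, and the observed iterates, with the following properties for every problem that satisfies Assumptions 1 and 2.*

*a) The schedule belongs to $\mathcal S(\delta,\delta)$. If no $f_i$ depends on its own component $x_i$, it uses no outdated information.*

*b) With probability 1, $(\bar x(t)-x^*)/b(t)\to C_\delta H(U)$.*

*c) If $\delta=1$, then with probability 1, $\sqrt{1-\gamma}\,U$ is a limit point of $(x(t)-x^*)/b(t)$.*

*The mirror image of the rule has the same properties with $L$ in place of $U$.*

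**Theorem 3** *Let Assumptions 1, 2, and 3 hold. For every blind schedule in $\mathcal S(1,1)$ and every $j$, with probability 1,*
$$\limsup_{t\to\infty}\frac{|x_j(t)-x_j^*|}{b(t)}\le\sqrt{1-\gamma}\,V_j,\qquad\text{where}\quad V_j^2=\sum_i\frac{G_{ji}^2}{G_{ii}}\,s_i^2.$$

**Theorem 4** *Let $\delta,\rho\in(0,1]$ and*
$$\kappa=\max\Big\{\min(\delta,\gamma)-\frac{3\gamma}2,\ \ \frac{\min(\rho,\gamma)}2-\gamma\Big\}.$$

*a) Let Assumptions 1, 2, and 3 hold, and let the schedule belong to $\mathcal S(\delta,\rho)$. With probability 1, $\bar x(t)-x^*=O(t^{\max(\kappa,-1/2)+\eta})$ for every $\eta>0$. If $\kappa<-1/2$, then $\sqrt t\,(\bar x(t)-x^*)$ converges in distribution to a centered normal vector with covariance $G\operatorname{diag}(\sigma_i^2/p_i)G^{\mathsf T}$.*

*b) Let $n=2$, $p_1=p_2=1/2$, $f_1(x,\xi)=\xi=\pm1$ with equal probabilities, and $f_2(x,\xi)=\beta x_1$ with $0<\beta<1$. If $\kappa>-1/2$, then for every $\kappa'<\kappa$ there is a schedule in $\mathcal S(\delta,\rho)$ under which $t^{-\kappa'}(\bar x_2(t)-x_2^*)\to\infty$ with probability 1.*

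The condition $\kappa<-1/2$ is the pair of inequalities displayed in the introduction.

## 3 Preliminaries

The statements are unaffected by rescaling the coordinates, so we take the norm in Assumption 1 to be the unweighted maximum norm. We write $X(k)=\tilde O(k^\nu)$ if, with probability 1, $X(k)=O(k^{\nu+\eta})$ for every $\eta>0$. Implied constants may depend on the sample path.

**Lemma 1** *Let $m_k$ be martingale differences with $|m_k|\le B_k$, where $B_k$ is predictable and $B_k=\tilde O(k^\nu)$. For each $K$, let $\mathcal C_K$ be a deterministic set of $O(K^2)$ nonzero vectors in $\mathbb R^K$. Then*
$$\max_{c\in\mathcal C_K}\frac{|\sum_kc_km_k|}{(\sum_kc_k^2k^{2\nu})^{1/2}}=\tilde O(1).$$

**Proof:** Fix $\eta>0$ and an integer $M$, and replace $m_k$ by zero whenever $B_k>Mk^{\nu+\eta}$. By Azuma's inequality, each ratio then exceeds $K^{2\eta}$ with probability at most $2\exp(-K^{2\eta}/2M^2)$. The Borel–Cantelli lemma applies. On almost every path, some $M$ leaves all the $m_k$ unchanged. **q.e.d.**

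The weight of the $l$th sample after $k$ updates is
$$\pi_{k,l}=a_l\prod_{m=l+1}^k(1-a_m),\qquad l\le k.$$
These weights sum to one over $l$, because $a_1=1$. The product is at most $\exp(-(k-l)k^{-\gamma})$. With $h_k=\lceil k^\gamma\log^2k\rceil$, this gives
$$\sum_{l\le k-h_k}\pi_{k,l}\le e^{-\log^2k},\qquad\sup_l\sum_{k\ge l}\pi_{k,l}<\infty.\tag{3}$$
(For the second bound, separate $k\le2l$ from $k>2l$.) For $k-h_k<l\le k$ we have $a_l=a_k(1+O(h_k/k))$, and $a_kh_k^2/k\to0$. Therefore $\pi_{k,l}\sim a_k(1-a_k)^{k-l}$ uniformly in this range, and
$$\max_l\pi_{k,l}=O(a_k),\qquad\sum_l\pi_{k,l}^2\sim a_k/2.\tag{4}$$

Let $W_{i,k}=\sum_{l\le k}\pi_{k,l}\varepsilon_{i,l}$. This sequence does not depend on the schedule. We omit the index $i$ until the end of the next proof. Lemma 1, (3), and (4) give
$$W_k=\tilde O(k^{-\gamma/2}),\qquad\sum_{l\le k}W_l=\tilde O(k^{1/2}).\tag{5}$$
Moreover, $W_l-W_{l-1}=a_l\varepsilon_l-a_lW_{l-1}$. Over $O(k^\mu)$ steps near $k$, the first terms sum to $\tilde O(k^{\mu/2-\gamma})$ and the second to $\tilde O(k^{\mu-3\gamma/2})$. Thus, for $0<\mu\le\gamma$,
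$$W_l-W_k=\tilde O(k^{\mu/2-\gamma})\quad\text{uniformly over }|l-k|=O(k^\mu).\tag{6}$$

**Lemma 2** *Let $c>0$ and $E_c=\{k:|W_k|>\sqrt c\,\sigma b(k)\}$. With probability 1:*

*a) If $c>1-\gamma$, then $E_c$ is finite.*

*b) If $\gamma<\delta<1$ and $c>\delta-\gamma$, the integers $k$ within distance $k^\delta$ of $E_c$ have density zero.*

*c) If $\gamma<\delta<1$ and $c<\delta-\gamma$, then for all large $k$ the maxima of $W_l$ and of $-W_l$ over $k\le l\le k+k^\delta$ are both at least $\sqrt c\,\sigma b(k)$.*

**Proof:** We may assume that $\sigma>0$. We use Kolmogorov's exponential bounds [St, Theorem 5.2.2] in the following form. If $S$ is a sum of independent centered variables bounded by $M$, with $\operatorname{Var}S=1$, then $P(S>y)=\exp(-(1+o(1))y^2/2)$ as $y\to\infty$ and $yM\to0$.

Let $S_k$ consist of the last $h_k$ terms of $W_k$. By (3), $|W_k-S_k|=O(e^{-\log^2k})$. By (4), for each $c'>0$,
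$$P\big(\pm S_k>\sqrt{c'}\,\sigma b(k)\big)=k^{-c'+o(1)}.\tag{7}$$

For (a) and (b), set $\delta=1$ in case (a), and choose $c'$ and $\eta\in(0,\gamma)$ with $c>c'>\delta-\gamma+\eta$. Take a grid whose spacing near $k$ is $\lceil k^{\gamma-\eta}\rceil$. Call a grid point $k$ exceptional if $|S_k|>\sqrt{c'}\sigma b(k)$. By (6), every large element of $E_c$ is within one spacing of an exceptional point. The number $Z_m$ of exceptional points in $[2^m,2^{m+1})$ has expectation at most $2^{m(1-\gamma+\eta-c'+o(1))}$. Hence $\sum_m2^{m(\delta-1)}Z_m<\infty$ with probability 1. For $\delta=1$ this is (a). For $\delta<1$ it gives $2^{m\delta}Z_m=o(2^m)$, and (b) follows.

For (c), take $c<c'<\delta-\gamma$. The interval contains $k^{\delta-\gamma-o(1)}$ points $l$ spaced $2h_k$ apart, and the corresponding $S_l$ are independent. By (7), the probability that none exceeds $\sqrt{c'}\sigma b(l)$ is at most $\exp(-k^{\delta-\gamma-c'-o(1)})$. This is summable in $k$. The same holds for $-S_l$. **q.e.d.**

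Now fix a schedule in $\mathcal S(1,1)$. Put $z(t)=x(t)-x^*$ and $\tilde z(t)=\tilde x(t)-x^*$. Let $t_{i,l}\sim l/p_i$ be the time of the $l$th update of component $i$.

Choose a nondecreasing function $\omega$, depending on the path, with the following property. For all large $t$ and all $i$, the last $h_{N_i(t)}$ updates of component $i$ before $t$ read only values from times in $[t-\omega(t),t)$. We can take $\omega(t)=o(t)$. If the schedule is in $\mathcal S(\delta,\delta)$ with $\delta>\gamma$, we can take $\omega(t)=o(t^\delta)$. Indeed, those updates take place within $O(t^\gamma\log^2t)+o(t^\delta)$ of $t$, and their delays are $o(t^\delta)$.

**Lemma 3** *Let $g(t)$ be a positive multiple of $b(t)$ or of a power of $t$. Suppose that $y(t)\ge0$ and*
$$y(t)\le\beta\max_{t-\omega(t)\le u<t}y(u)+(1+o(1))g(t).$$
*Then $\limsup y(t)/g(t)\le1/(1-\beta)$.*

**Proof:** On the indicated interval, $g(u)/g(t)\to1$ uniformly. For any $\beta'\in(\beta,1)$, the ratio $r=y/g$ therefore satisfies $r(t)\le\beta'\max_ur(u)+1+o(1)$ for large $t$. It is bounded, by induction. Taking upper limits gives $\limsup r\le1/(1-\beta')$. **q.e.d.**

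**Lemma 4** *Let Assumptions 1 and 2 hold. With probability 1, $z(t)=O(b(t))$ and, with $k=N_i(t)$,*
$$z_i(t)=W_{i,k}+Y_i(t)+o(b(t)),\qquad Y_i(t)=\sum_{k-h_k<l\le k}\pi_{k,l}H_i(\tilde z(t_{i,l})).\tag{8}$$
*Furthermore, for $0<\mu\le\gamma$,*
$$z(u)-z(t)=\tilde O(t^{\mu/2-\gamma})\quad\text{uniformly over }|u-t|=O(t^\mu).\tag{9}$$

**Proof:** Theorem 3 of [T] gives almost sure convergence for a maximum-norm contraction under the following conditions: the schedule is adapted; the read times tend to infinity; the stepsizes of each component have infinite sum and a deterministically bounded sum of squares; and the noise is conditionally centered, with conditional variance at most a constant times $1+\max_{u\le t}\|x(u)\|^2$. These hold here, so $z(t)\to0$.

Write the target of the $l$th update of component $i$ as
$$f_i(\tilde x(t_{i,l}),\xi_{i,l})-x_i^*=\phi_{i,l}+\varepsilon_{i,l}+\zeta_{i,l},\qquad\phi_{i,l}=F_i(\tilde x(t_{i,l}))-x_i^*.$$
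The $t_{i,l}$ are stopping times. Both $\varepsilon_{i,l}$ and $\zeta_{i,l}$ are $\mathcal F(t_{i,l+1})$-measurable and centered given $\mathcal F(t_{i,l})$. Also $|\zeta_{i,l}|\le2\Lambda\|\tilde z(t_{i,l})\|$. With $W'_{i,k}=\sum_l\pi_{k,l}\zeta_{i,l}$, Eq. (1) gives
$$z_i(t)=W_{i,k}+W'_{i,k}+\sum_{l\le k}\pi_{k,l}\phi_{i,l}.\tag{10}$$
We have $|\phi_{i,l}|\le\beta\|\tilde z(t_{i,l})\|$. By (3), the terms with $l\le k-h_k$ contribute less than any power of $t$.

Since $z$ is bounded, Lemma 1 gives $W'_{i,k}=\tilde O(k^{-\gamma/2})$. Lemma 3 then gives $z(t)=\tilde O(t^{-\gamma/2})$. Using this in Lemma 1, we obtain
$$W'_{i,k}=\tilde O(k^{-\gamma}).\tag{11}$$
Lemmas 2(a) and 3 now give $z(t)=O(b(t))$, and (8) follows from (10) and Assumption 1.

Finally, an update changes $z_i$ by $a_l(\phi_{i,l}-z_i)=\tilde O(l^{-3\gamma/2})$ plus the martingale term $a_l(\varepsilon_{i,l}+\zeta_{i,l})$. Thus (9) follows in the same way as (6). **q.e.d.**

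We record one consequence for averages. The sum of the $W_{i,l}$ is negligible by (5), so with $k=N_i(t)$,
$$\bar x_i(t)-x_i^*=\frac1k\sum_{l\le k}Y_i(t_{i,l}+1)+o(b(t)),\qquad\frac1k\sum_{l\le k}b(t_{i,l}+1)\sim\frac{2\,b(t)}{2-\gamma}.\tag{12}$$

## 4 Proof of Theorem 1

Boundedness follows from Lemma 4. We prove the upper bounds. The lower bounds follow by applying them to $-x(t)$.

Let the schedule be in $\mathcal S(\delta,\delta)$ with $\gamma<\delta\le1$, and fix $c>\delta-\gamma$. If $\delta=1$, call every time good. If $\delta<1$, call $t$ good if, for every $j$, the integer $\lfloor p_jt\rfloor$ lies outside the set in Lemma 2(b) for component $j$. The good times have density one.

Fix an integer $m\ge1$. For $u\in[t-m\omega(t),t]$ we have $N_j(u)=p_jt+o(t^\delta)$. By Lemma 2, as $t\to\infty$ through good times,
$$W_{j,N_j(u)}\le(\sqrt c\,s_j+o(1))\,b(t)\tag{13}$$
uniformly over these $u$.

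Let $\Gamma(y)=H(y)+\sqrt c\,s$. This is a monotone contraction with fixed point $\sqrt c\,U$. By Lemma 4 there is a vector $y^0$, independent of $m$, such that $z(u)\le y^0b(t)$ on $[t-m\omega(t),t]$ for all large $t$. We claim that, for $q=0,\dots,m$ and good $t$,
$$z(u)\le(\Gamma^q(y^0)+o(1))\,b(t),\qquad u\in[t-(m-q)\omega(t),t].$$
Suppose that this holds for $q-1$, and take $u$ in the interval for $q$. Each component of each vector read in $Y(u)$ comes from the interval for $q-1$. Monotonicity and homogeneity give
$$Y(u)\le\big(H(\Gamma^{q-1}(y^0))+o(1)\big)b(t).$$
Equations (8) and (13) complete the induction.

Letting $m\to\infty$, we obtain, along good times,
$$\limsup z(t)/b(t)\le\sqrt c\,U,\qquad\limsup Y(t)/b(t)\le\sqrt c\,H(U).$$
For $\delta=1$, the first inequality gives part (a) as $c\downarrow1-\gamma$.

For part (b), insert the second inequality in (12). The indices $l$ for which $t_{i,l}+1$ is not good have density zero, and each contributes $O(b(l))$. Their total is $o(kb(k))$, because $b$ is regularly varying with index greater than $-1$. It remains to let $c\downarrow\delta-\gamma$.

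## 5 Proof of Theorem 2

The rule works in rounds, each consisting of one burst of updates for each component in turn. Let $T_{r+1}=T_r+T_r^\delta/\log T_r$. For the burst of component $i$ in round $r$, put
$$k_0=\lfloor p_iT_r\rfloor,\qquad\ell=\lfloor p_i(T_{r+1}-T_r)/3\rfloor.$$
We take $T_1$ large enough that $\ell\ge1$ always. Every update in the burst reads the vector $x$ as it was when the burst began. The burst has two phases.

1. Update component $i$ until its count is $k_0+2\ell$. Let $M^+$ and $M^-$ be its largest and smallest values at the counts $k_0+\ell,\dots,k_0+2\ell$.
2. Stop at the first count $k_0+2\ell+q$, with $0\le q\le\ell$, at which
$$x_i\ge M^+-(q/\ell)(M^+-M^-).\tag{14}$$
If there is none, stop at $q=\ell$.

The burst ends at a count no larger than $\lfloor p_iT_{r+1}\rfloor$, so the rule is well defined. During round $r\ge2$, every $N_j(t)$ lies between $p_jT_{r-1}-1$ and $p_jT_{r+1}$. Hence $t\sim T_r$, and both the imbalance and the delays are $O(t^\delta/\log t)$. Only $x_i$ changes during its own burst, so the other components are read at their current values. This proves (a).

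**Lemma 5** *Let $t_0$ and $t_1$ be the beginning and the end of the burst of component $i$ in round $r$. With probability 1, as $r\to\infty$,*
$$z_i(t_1)\ge H_i(z(t_0))+\big(\sqrt{\delta-\gamma}\,s_i-o(1)\big)b(T_r).$$

**Proof:** Write $b=b(T_r)$ and $y=x_i^*+H_i(z(t_0))$. Consider a count $k\ge k_0+\ell$ reached during the burst. Since $h_k=o(\ell)$, the last $h_k$ updates all belong to the burst, and (8) becomes
$$x_i=y+W_{i,k}+o(b).\tag{15}$$
This settles the case $s_i=0$.

Otherwise, fix $0<c_1<c_2<c_3<\sqrt{\delta-\gamma}\,s_i$. Apply Lemma 2(c) with an exponent slightly below $\delta$. For every $\eta>0$ and all large $r$, each subinterval of $[k_0,k_0+3\ell]$ of length at least $\eta\ell$ then contains a count with $W_{i,k}\ge c_3b$ and a count with $W_{i,k}\le-c_3b$. In particular, $M^+\ge y+c_2b$ and $M^-\le y$. By Lemma 4, $M^+-M^-=O(b)$.

The threshold in (14) decreases linearly from $M^+$ to $M^-$. It therefore lies in $[y+c_1b,\,y+c_2b]$ on an interval of counts of length at least $\eta\ell$, for some $\eta>0$ independent of $r$. That interval contains a count with $W_{i,k}\ge c_3b$. If the burst reaches this count, (15) shows that (14) holds there. So the burst stops by satisfying (14) while the threshold is still at least $y+c_1b$. Finally, let $c_1\uparrow\sqrt{\delta-\gamma}\,s_i$. **q.e.d.**

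Let $Z_i$ be the lower limit, as $r\to\infty$, of $z_i(t_1)/b(T_r)$. It is finite by Lemma 4. Each component of a vector read in round $r\ge2$ is the final value of a burst in round $r$ or $r-1$. Hence $\liminf\tilde z(t)/b(t)\ge Z$, and Lemma 5 gives
$$Z\ge H(Z)+\sqrt{\delta-\gamma}\,s.$$
Iterating this inequality yields $Z\ge\sqrt{\delta-\gamma}\,U$.

For $\delta=1$, this and Theorem 1(a) show that $z(t)/b(t)\to\sqrt{1-\gamma}\,U$ along the ends of the rounds. This proves (c).

For general $\delta$, the definition of $Y$ gives $\liminf Y(t)/b(t)\ge\sqrt{\delta-\gamma}\,H(U)$. Equation (12) and Theorem 1(b) then prove (b). The mirror image of the rule is obtained by applying it to $-x(t)$.

## 6 Proof of Theorem 3

After conditioning on the seed, we may take the schedule to be deterministic. Let $\alpha(t)$ be the stepsize used at time $t$, and let $\varepsilon(t)$ be the variable $\varepsilon_{i,k}$ used at that time. Then $\alpha(t)\le C(t+1)^{-\gamma}$ for some $C$, and the $\varepsilon(t)$ are independent.

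Define a linear iteration, with the same schedule and $z^0(0)=0$, by
$$z_i^0(t+1)=(1-\alpha(t))z_i^0(t)+\alpha(t)\Big(\sum_mA_{im}z_m^0(\tau_m(t))+\varepsilon(t)\Big),\qquad i=I(t).\tag{16}$$
The rows of $A$ sum to at most $\beta$, so $z^0$ is bounded. Subtract the analogue of (10) for $z^0$ from (10). Assumption 3, (11), and Lemma 3 give
$$z(t)-z^0(t)=\tilde O(t^{-\gamma})=o(b(t)).\tag{17}$$

Fix $j$ and $T$. We represent $z_j^0(T)$ by a random walk that starts at $(j,T)$ and moves backward in time. From $(i,t+1)$, with $I(t)\ne i$, it moves to $(i,t)$. If $I(t)=i$, it makes that move with probability $1-\alpha(t)$. With probability $\alpha(t)$ it instead *uses* component $i$ at time $t$. It then moves to $(m,\tau_m(t))$ with probability $A_{im}$, and is killed with the remaining probability.

If the walk reaches time 0, we let it continue for bookkeeping purposes: it uses its current component at time $-1$, draws the next component from $A$, uses that one at time $-1$, and so on until it is killed. The components used then form a Markov chain with matrix $A$. In particular, the expected number of uses of $i$ is $G_{ji}$.

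Let $q_t\le\alpha(t)$ be the probability of a use at time $t\ge0$. Induction in (16) shows that
$$z_j^0(T)=\sum_{t<T}q_t\varepsilon(t).$$

**Lemma 6** *As $T\to\infty$, we have $\max_tq_t=O(T^{-2\gamma/3})$ and, for every $i$,*
$$\sum_{t:I(t)=i}q_t^2\le\Big(\frac{G_{ji}^2}{2G_{ii}}+o(1)\Big)(p_iT)^{-\gamma}.$$

**Proof:** Replace $\varepsilon(t)$ by $(t+1)^{-\nu}$ in (16), where $\nu>0$. Lemma 3 gives
$$\sum_tq_t(t+1)^{-\nu}\le\Big(\frac1{1-\beta}+o(1)\Big)T^{-\nu}.\tag{18}$$
Taking $\nu=2\gamma$, we get $q_t^3\le q_t\alpha(t)^2=O(T^{-2\gamma})$, which is the first claim.

Fix $\eta\in(0,1)$. For $\nu>\gamma$, the bound $q_t\le C(t+1)^{-\gamma}$ and (18) give
$$\limsup_{T\to\infty}T^\gamma\sum_{t+1\le(1-\eta)T}q_t^2\le\frac{C(1-\eta)^{\nu-\gamma}}{1-\beta}.$$
Since $\nu$ is arbitrary, these early times contribute $o(T^{-\gamma})$.

Let $R_t$ be the expected number of uses of $i$ at times not exceeding $t$, including time $-1$. Then $R_t\le G_{ji}$, and $R_t-R_{t-1}=q_t$ when $I(t)=i$. For such $t$, the walk visits $(i,t+1)$ with probability $q_t/\alpha(t)$. From there it makes $G_{ii}$ uses of $i$ on average, all at times not exceeding $t$. Consequently,
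$$G_{ii}\,q_t\le\alpha(t)R_t.$$

Let $S$ be the sum of $q_t^2$ over the remaining times with $I(t)=i$. Let $\alpha^+\sim(p_i(1-\eta)T)^{-\gamma}$ be the largest stepsize at those times. Since $2q_tR_t=R_t^2-R_{t-1}^2+q_t^2$, summation gives
$$2G_{ii}S\le\alpha^+(G_{ji}^2+S).$$
Solve for $S$, let $T\to\infty$, and then let $\eta\downarrow0$. **q.e.d.**

Lemma 6 shows that $\operatorname{Var}z_j^0(T)\le(V_j^2/2+o(1))T^{-\gamma}$ and that $b(T)\max_tq_t=o(T^{-\gamma})$. Let $y>\sqrt{1-\gamma}\,V_j$. By Bernstein's inequality, there is an $\eta\in(0,\gamma)$ such that
$$P\big(|z_j^0(T)|>y\,b(T)\big)\le T^{-(1-\gamma)-2\eta}$$
for large $T$. These probabilities are summable over a grid with spacing $\lceil T^{\gamma-\eta}\rceil$. The Borel–Cantelli lemma and (17) give $\limsup|z_j(T)|/b(T)\le y$ on the grid, and (9) extends this to all times.

## 7 Proof of Theorem 4

**Part (a).** If $\delta\ge\gamma$ or $\rho\ge\gamma$, then $\kappa=-\gamma/2$ and Lemma 4 suffices. So let $\delta,\rho<\gamma$. We write $\mathcal E$ for any quantity that is $\tilde O(t^{1+\kappa})+o(t^{1/2})$ with probability 1.

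Let $z_{i,l}$ be the value of $z_i$ after $l$ updates, and let $k=N_i(t)$. Divide (1) by the stepsize and sum by parts. By Lemma 4,
$$\sum_{l\le k}(\phi_{i,l}-z_{i,l-1}+\varepsilon_{i,l}+\zeta_{i,l})=\sum_{l\le k}l^\gamma(z_{i,l}-z_{i,l-1})=\tilde O(t^{\gamma/2}).\tag{19}$$
The sum of the $\zeta_{i,l}$ is $\tilde O(t^{(1-\gamma)/2})$, by Lemma 1. Assumption 3 and (9) give
$$\phi_{i,l}=(Az(t_{i,l}))_i+\tilde O(l^{\rho/2-\gamma}).$$
Define $S_{ij}=\sum_{u<t,\ I(u)=i}z_j(u)$. Then (19) reads
$$S_{ii}-\sum_jA_{ij}S_{ij}=\sum_{l\le k}\varepsilon_{i,l}+\mathcal E.\tag{20}$$

The sum $S_{ij}$ samples $z_j$ at the update times of component $i$. We compare it with the sum over all times. Let $D_i(u)=N_i(u)-p_iu$. Another summation by parts gives
$$S_{ij}-p_i\sum_{u<t}z_j(u)=D_i(t)z_j(t)-\sum_{u<t}D_i(u+1)\big(z_j(u+1)-z_j(u)\big).\tag{21}$$
The first term on the right is $\tilde O(t^{\delta-\gamma/2})=o(t^{1/2})$. In the sum, split each increment into its drift and its martingale term, as in the proof of (9). Each drift contributes $\tilde O(u^{\delta-3\gamma/2})$, so together they are of the form $\mathcal E$. The factor $D_i(u+1)$ is $\mathcal F(u)$-measurable. Lemma 1, with $\nu=\delta-\gamma<0$, therefore shows that the martingale terms sum to $o(t^{1/2})$.

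Thus $S_{ij}=p_i\sum_{u<t}z_j(u)+\mathcal E$. By Lemma 1, replacing $k$ by $\lfloor p_it\rfloor$ on the right of (20) causes an error of $\tilde O(t^{\delta/2})$. With $\bar\varepsilon_i(t)=(p_it)^{-1}\sum_{l\le p_it}\varepsilon_{i,l}$, we conclude that
$$\sum_{u<t}z(u)=t\,G\bar\varepsilon(t)+\mathcal E.$$
Now $\bar x_i(t)-x_i^*=(S_{ii}+O(1))/N_i(t)$, where $N_i(t)=p_it(1+o(t^{\delta-1}))$, and $\bar\varepsilon(t)=\tilde O(t^{-1/2})$. Hence
$$\bar x(t)-x^*=G\bar\varepsilon(t)+\tilde O(t^\kappa)+o(t^{-1/2}).$$
This gives the error bound. For $\kappa<-1/2$, the classical central limit theorem for $\bar\varepsilon(t)$ gives the limit law.

**Part (b).** Here $x^*=0$, and $x_1$ equals $W_k=W_{1,k}$ after $k$ updates. We write $\varepsilon_m=\varepsilon_{1,m}$. Let $y_l$ be the value of $x_1$ read by the $l$th update of component 2. By (19), which holds for every schedule in $\mathcal S(1,1)$,
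$$k\,\bar x_2(t)=\beta\sum_{l\le k}y_l+o(k^{1/2}),\qquad k=N_2(t).\tag{22}$$

Fix $\mu\in(0,\gamma)$. Let $K_1=1$, $\ell_r=\lceil K_r^\mu\rceil$, and $K_{r+1}=K_r+\ell_r$, so that $K_r\asymp r^{1/(1-\mu)}$. Both schedules below begin by updating each component once. In block $r$, they raise both counts from $K_r$ to $K_{r+1}$. A single block changes the sum in (22) by $\tilde O(k^{\mu-\gamma/2})=o(k^{1/2})$. It therefore suffices to estimate that sum at $K=K_R$.

*A schedule without delays.* If $W_{K_r}>0$, perform all the block's updates of component 2 first. Otherwise perform all its updates of component 1 first. The imbalance is $O(t^\mu)$. Throughout block $r$,
$$y_l=W_{K_r}+\mathbf 1\{W_{K_r}\le0\}(W_{K_{r+1}}-W_{K_r}).$$
Put $\theta_r=1-\prod_{K_r<m\le K_{r+1}}(1-a_m)\sim K_r^{\mu-\gamma}$, and write $w^-=\max(-w,0)$. Then
$$\sum_{1<l\le K}y_l=\sum_{r<R}\ell_rW_{K_r}+\sum_{r<R}\ell_r\theta_rW_{K_r}^-+\sum_{r<R}\ell_r\mathbf 1\{W_{K_r}\le0\}\sum_{K_r<m\le K_{r+1}}\pi_{K_{r+1},m}\varepsilon_m.$$

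The third sum is a martingale with bounded increments, so it is $\tilde O(K^{1/2})$. In the first sum, the coefficient of $\varepsilon_m$ is at most $\sum_{r:K_r\ge m}\ell_r\pi_{K_r,m}$. This is bounded by (3), because $\pi_{l,m}\ge(1-\theta_r)\pi_{K_r,m}$ for $K_r\le l<K_{r+1}$, and $\sup_r\theta_r<1$. So the first sum is also $\tilde O(K^{1/2})$.

For the second sum, fix a small $\eta>0$. By Lemma 2(c), for large $K$ every subinterval of $[K/2,K)$ of length $K^{\gamma+\eta}$ contains a point where $W_l\le-2K^{-\gamma/2}$. By (6), $W$ stays below $-K^{-\gamma/2}$ for the next $K^{\gamma-\eta}$ steps. Using every second subinterval, and then letting $\eta\downarrow0$, we find that
$$\sum_{l<K}W_l^-\ge K^{1-\gamma/2-o(1)}.$$
By (6), this sum differs from $\sum_{r<R}\ell_rW_{K_r}^-$ by $\tilde O(K^{1+\mu/2-\gamma})$, which is of smaller order. Also $\theta_r\ge cK^{\mu-\gamma}$ for all $r<R$, with $c>0$. If $\mu-3\gamma/2>-1/2$, Eq. (22) now gives
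$$\bar x_2(t)\ge t^{\mu-3\gamma/2-o(1)}.\tag{23}$$

*A schedule without imbalance.* Update components 1 and 2 alternately. For $K_r<l\le K_{r+1}$, let component 2 read $y_l=\max(W_l,W_{K_r})$. The delays are $O(t^\mu)$, and
$$y_l=W_l+(W_l-W_{K_r})^-,\qquad W_l-W_{K_r}=\sum_{K_r<m\le l}a_m\varepsilon_m+\tilde O(K_r^{\mu-3\gamma/2}).$$
The variables
$$X_r=\ell_r^{-3/2}K_r^\gamma\sum_{K_r<l\le K_{r+1}}\Big(\sum_{K_r<m\le l}a_m\varepsilon_m\Big)^-$$
are independent and have bounded second moments. By symmetry and Khintchine's inequality, their means are bounded away from zero. Kolmogorov's strong law gives $\sum_{R/2\le r<R}X_r\ge cR$ for some $c>0$ and all large $R$. Using (5), and discarding the nonnegative terms $(W_l-W_{K_r})^-$ of the earlier blocks, we obtain for some $c'>0$
$$\sum_{l\le K}y_l\ge c'K^{1+\mu/2-\gamma}-\tilde O(K^{1+\mu-3\gamma/2})-\tilde O(K^{1/2}).$$
Since $\mu<\gamma$, the first term dominates whenever $\mu/2-\gamma>-1/2$. In that case
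$$\bar x_2(t)\ge t^{\mu/2-\gamma-o(1)}.\tag{24}$$

If $\kappa$ is the first entry in its defining maximum, use (23) with $\mu$ slightly below $\min(\delta,\gamma)$. Otherwise use (24) with $\mu$ slightly below $\min(\rho,\gamma)$. This proves part (b).

## 8 The Accuracy of Q-Learning

Consider a finite Markov decision problem with discount factor $\beta\in(0,1)$, transition probabilities $P_{ij}(u)$, and bounded random costs $c_{iu}$. We allow a cost-free terminal state, whose value is held at zero. The components are the nonterminal state-action pairs. A sample consists of a cost and a successor state $j$, and
$$f_{iu}(Q,\xi)=c_{iu}+\beta\min_vQ_{jv}.$$

Let $J^*$ be the optimal cost-to-go and $\mathcal A^*(j)$ the set of optimal actions at $j$. Near $Q^*$, only optimal actions attain the minimum. Assumptions 1 and 2 therefore hold, with
$$H_{iu}(z)=\beta\sum_jP_{ij}(u)\min_{v\in\mathcal A^*(j)}z_{jv},\qquad\sigma_{iu}^2=\operatorname{Var}(c_{iu}+\beta J_j^*).$$
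The first equation in (2) is then the Bellman equation of a problem with costs $s_{iu}$ in which only optimal actions are allowed. The second equation gives $-L$ as the value of the corresponding maximization problem.

If the optimal policy is unique, Assumption 3 holds. An entry of $G$ is then an expected discounted number of visits, and it is at most the diagonal entry in its column. Theorems 1, 2, and 3 give the following result.

**Theorem 5** *Consider Q-learning for the problem above, with stepsizes $k^{-\gamma}$, $1/2<\gamma<1$, and a simulator that can sample any pair. Let $E^\pi_{iu}$ denote expectation over trajectories $(i_m,u_m)$ that start at $(i,u)$ and then follow the stationary policy $\pi$, with $s=0$ after termination. Put*
$$\Theta_{iu}=\limsup_{t\to\infty}\frac{|Q_{iu}(t)-Q_{iu}^*|}{\sqrt{(1-\gamma)t^{-\gamma}\log t}}.$$

*a) Under every schedule in $\mathcal S(1,1)$, with probability 1,*
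$$\Theta_{iu}\le\max_{\pi\ \mathrm{optimal}}E_{iu}^\pi\sum_{m\ge0}\beta^ms_{i_mu_m}.$$
*One rule, independent of the costs and transition probabilities, gives equality for all pairs. It uses no outdated information if no nonterminal state has a transition to itself.*

*b) If the optimal policy $\pi$ is unique, then under every blind schedule in $\mathcal S(1,1)$, with probability 1,*
$$\Theta_{iu}^2\le E_{iu}^\pi\sum_{m\ge0}\beta^ms_{i_mu_m}^2.$$

For example, take two states that lead to each other, with one action each, equally noisy costs, and equal update frequencies. Every blind schedule in $\mathcal S(1,1)$ has $\Theta\le s/\sqrt{1-\beta}$, whatever bursts and delays it uses. The rule of Section 5 has $\Theta=s/(1-\beta)$ with no delays.

The loss of the averaging rate does not require a simulator. Take one state and two actions. Action 1 ends the episode at a cost of $\pm1$, with equal probabilities. Action 2 costs 2 and returns to the state. Start from $Q(0)=Q^*=(0,2)$, and begin a new episode after each termination. Then $|Q_1(t)|\le1<Q_2(t)$ for all $t$, so $Q(t)-Q^*$ follows exactly the iteration in Theorem 4(b). Any order of updates is an exploration policy for this problem. By Theorem 2, one such policy takes each action half of the time, reads only current values, and yet yields
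$$\bar Q_2(t)-Q_2^*\sim\frac{2^{1+\gamma/2}\beta}{2-\gamma}\sqrt{(1-\gamma)t^{-\gamma}\log t}\qquad\text{with probability 1.}$$

This loss is caused by the algorithm and not by the data. Let $\hat Q(t)$ be the solution of the empirical Markov decision problem built from the same samples. By the contraction property,
$$\|\hat Q(t)-Q^*\|\le\frac1{1-\beta}\max_{i,u}\Big|\frac1{N_{iu}(t)}\sum_{l\le N_{iu}(t)}\varepsilon_{iu,l}\Big|.$$
The classical law of the iterated logarithm bounds this by $O(\sqrt{\log\log t/t})$ under every schedule in $\mathcal S(1,1)$. Tsitsiklis closes [T] by asking about the advantage of methods that estimate the transition probabilities. For our stepsizes and the worst experience-driven schedule, solving the empirical problem has a strictly better exponent than Q-learning, with or without averaging.

## 9 Concluding Remarks

The box argument of [T] treats the noise as if it pushed every component in the same direction at once. Theorem 2 shows that, under our assumptions, a scheduler with no knowledge of the future can make this happen. Theorem 4 shows how tightly the scheduler must be constrained before averaging can be trusted.

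Some cases remain open. We have not determined the worst constant for the last iterate when $\delta<1$, or when components depend on themselves and outdated information is forbidden. The bound of Theorem 3 need not be attained in every problem. Finally, Theorem 4 does not settle the central limit theorem when $\kappa=-1/2$.

## References

[A] F. J. Anscombe, Large-sample theory of sequential estimation, *Proc. Cambridge Philos. Soc.* 48, 1952.

[EM] E. Even-Dar and Y. Mansour, Learning rates for Q-learning, *J. Machine Learning Research* 5, 2003.

[L] Xingtu Liu, Sharp Gaussian approximation for Q-learning, arXiv:2611.19850, 2026.

[LW] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* 10, 1982.

[LXZ] Xinyu Liu, Z. Xie, and S. Zhang, Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson–Moreau drift, arXiv:2605.07104, 2026.

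[LY] X. Li, W. Yang, J. Liang, Z. Zhang, and M. I. Jordan, A statistical analysis of Polyak–Ruppert averaged Q-learning, *AISTATS*, 2023.

[P] M. Pelletier, On the almost sure asymptotic behaviour of stochastic algorithms, *Stochastic Process. Appl.* 78, 1998.

[Pe] Y. Peng, Hitting-time bounds for asynchronous Q-learning, arXiv:2610.13901, 2026.

[PJ] B. T. Polyak and A. B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.* 30, 1992.

[R] D. Ruppert, Efficient estimations from a slowly convergent Robbins–Monro process, technical report, Cornell University, 1988.

[SRR] J. Shin, A. Ramdas, and A. Rinaldo, Are sample means in multi-armed bandits positively or negatively biased?, *NeurIPS*, 2019.

[St] W. F. Stout, *Almost Sure Convergence*, Academic Press, 1974.

[Sz] C. Szepesvári, The asymptotic convergence-rate of Q-learning, *NIPS*, 1997.

[T] J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, *Machine Learning* 16, 1994.

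[WD] C. J. C. H. Watkins and P. Dayan, Q-learning, *Machine Learning* 8, 1992.
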